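# A one-induction proof of the complexity bound for the decoupled trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract** Gratton, Royer and Vicente showed that their decoupled trust-region method finds a point with gradient norm below $\varepsilon_1$ and Hessian eigenvalues above $-\varepsilon_2$ in $\mathcal O(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$ iterations. Their theorem concerns a smooth objective that is bounded below, models with Taylor-like accuracy, and steps achieving a fraction of the Cauchy decrease and of the eigendecrease. We prove it by one short induction. A single estimate of the model decrease, taken at a fixed scale, settles both outcomes of the acceptance test for both kinds of step. No preliminary result on step acceptance is needed, and successful and unsuccessful iterations are not counted separately.

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

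## 1 Introduction

### 1.1 Problem description and motivation

This note concerns the number of iterations that a trust-region method spends on the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

when it starts from a point $x_0$ and the possibly nonconvex function $f$ has the following two properties.

**Assumption 1.1** The function $f$ is of class $C^2$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2** There is a number $f_{\rm low}$ such that $f(x)\ge f_{\rm low}$ whenever $f(x)\le f(x_0)$, and hence for all $x$.

For tolerances $\varepsilon_1,\varepsilon_2\in(0,1)$, the aim is to find a point $x$ with

$$\chi_1(x):=\|\nabla f(x)\|<\varepsilon_1\quad\text{and}\quad \chi_2(x):=[-\lambda_{\min}(\nabla^2f(x))]_+<\varepsilon_2. \tag{1.2}$$

The classical trust-region method does so in $\mathcal O(\max\{\varepsilon_1^{-2}\varepsilon_2^{-1},\varepsilon_2^{-3}\})$ iterations [2], a bound recently extended to a broad class of radius updates [9]. Gratton, Royer and Vicente [8, Theorem 3.1] obtained $\mathcal O(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$ with a method that uses two trust regions. Each radius is proportional to an estimate of one of the measures in (1.2), in the spirit of Fan and Yuan [7]. Their proof rests on five lemmas. Two show that small radii lead to acceptance, one bounds the trust-region parameter from below, and two count the successful and the unsuccessful iterations.

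The most concise earlier analysis we know for a bound of this form is due to Curtis, Lubberts and Robinson [5]. It treats a related method, with exact derivatives and one step per iteration, and goes through the same stages.

### 1.2 Contribution and structure of the paper

We prove [8, Theorem 3.1] for the same algorithm, with inexact models allowed, by propagating one two-sided bound on the trust-region parameter. The induction hypothesis gives a lower estimate of the predicted decrease. If the step is accepted, this estimate shows that $f$ has decreased. If the step is rejected, the same estimate shows that the model error, and therefore the parameter, was large. Either conclusion restores the hypothesis.

The algorithm and the theorem belong to [8], and our contribution is the proof. The variant with a criticality step, which has its own corollary in the appendix of [8], is not treated here.

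Section 2 recalls the method and its assumptions. Section 3 contains the proof, which invokes no result from the trust-region literature. Section 4 compares it with earlier arguments, and Appendix A comments on the constants.

### 1.3 Notation

Norms are Euclidean for vectors and spectral for matrices, and $[t]_+=\max\{t,0\}$. An index $p\in\{1,2\}$, called the *order*, replaces the labels C and E of [8].

## 2 The trust-region method with decoupled steps

### 2.1 Algorithmic framework

Iteration $k$ uses two quadratic models with symmetric Hessians,

$$m_{k,p}(x_k+s)=f(x_k)+g_{k,p}^\top s+\tfrac12 s^\top H_{k,p}s,\qquad p=1,2.$$

It estimates $\chi_1(x_k)$ and $\chi_2(x_k)$ by

$$\sigma_{k,1}=\|g_{k,1}\|,\qquad \sigma_{k,2}=[-\lambda_{\min}(H_{k,2})]_+ .$$

We call the order $p$ *active* if $\sigma_{k,p}>0$.

> **Algorithm 2.1** (DESTRESS [8])
>
> The data are $x_0$, $\delta_0>0$, $\delta_{\max}\in[\delta_0,\infty]$, $0<\gamma_1<1\le\gamma_2$ and $\eta\in(0,1)$. For $k=0,1,\dots$:
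>
> 1. Build the two models. Stop if neither order is active.
> 2. For each active $p$, compute a step $s_{k,p}$ with $\|s_{k,p}\|\le\delta_k\sigma_{k,p}$. Its predicted decrease is $D_{k,p}=f(x_k)-m_{k,p}(x_k+s_{k,p})$.
> 3. Among the computed steps, let $s_k$ be one giving the lowest value of $f$. The iteration is *successful* if
> $$f(x_k)-f(x_k+s_k)\ge\eta D_{k,p}\quad\text{for every active }p. \tag{2.1}$$
> 4. After a success, set $x_{k+1}=x_k+s_k$ and $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$. Otherwise, set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_1\delta_k$.

Assumption 2.2 below makes each $D_{k,p}$ positive, so (2.1) is the ratio test of [8] with its denominators cleared. The condition $\eta<1$ is tacit in [8] and cannot be dropped (see Appendix A). Since $\delta_k\le\delta_{\max}$ throughout, a success never reduces $\delta_k$.

### 2.2 Models

**Assumption 2.1** For $p=1,2$, there are constants $F_p>0$ and $C_p\ge0$ such that, at every iteration,

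$$|f(x_k+s)-m_{k,p}(x_k+s)|\le F_p(\delta_k\sigma_{k,p})^{p+1}\quad\text{if }\|s\|\le\delta_k\sigma_{k,p}, \tag{2.2}$$

$$\chi_p(x_k)\le(1+C_p)\,\sigma_{k,p}. \tag{2.3}$$

Assumptions 2.1 and 2.3 of [8] contain (2.2), and they imply (2.3) by the triangle inequality. The Hessian of $f$ is also taken to be Lipschitz in [8]. This ensures that Taylor models satisfy (2.2) for $p=2$, but we have no other use for it.

Let $B>0$ be a bound on $\|H_{k,1}\|$ over the iterations at which order 1 is active. Such a bound is postulated in [8, Assumption 2.2] and used in the proofs there, although it is not among the listed hypotheses of the theorem. It need not be assumed, since $B=L+2F_1$ always works. Indeed, for $\|s\|=\delta_k\sigma_{k,1}>0$, applying (2.2) at $s$ and $-s$ gives

$$|s^\top H_{k,1}s|\le|f(x_k+s)+f(x_k-s)-2f(x_k)|+2F_1\|s\|^2\le(L+2F_1)\|s\|^2 .$$

### 2.3 Subproblem solution

The steps must achieve a fraction of the Cauchy decrease and of the eigendecrease. With the radii substituted, Assumptions 2.4 and 2.5 of [8] take the following form, where $1/0=\infty$.

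**Assumption 2.2** There are constants $\tau_1,\tau_2>0$ such that, whenever the corresponding order is active,

$$D_{k,1}\ge\tau_1\min\{\delta_k,1/\|H_{k,1}\|\}\,\sigma_{k,1}^2,\qquad D_{k,2}\ge\tau_2\,\delta_k^2\,\sigma_{k,2}^3 .$$

## 3 Worst case complexity

With $p$ ranging over $\{1,2\}$, define the tolerance-independent constants

$$\kappa=\min\Big\{\delta_0,\ \frac1B,\ \min_p\frac{(1-\eta)\tau_p\gamma_1^{p+1}}{F_p}\Big\},\qquad c=\eta\min_p\frac{\tau_p\kappa^p}{(1+C_p)^{p+1}}, \tag{3.1}$$

and put $\theta=c\min\{\varepsilon_1^2,\varepsilon_2^3\}$.

**Lemma 3.1** *Under Assumptions 1.1, 2.1 and 2.2, if none of $x_0,\dots,x_{k-1}$ satisfies (1.2), then Algorithm 2.1 generates $x_k$, and*

$$\kappa\ \le\ \delta_k\ \le\ \delta_0\,\gamma_1^{\,k}\,(\gamma_2/\gamma_1)^{(f(x_0)-f(x_k))/\theta}. \tag{3.2}$$

*Proof* For $k=0$, the claim is $\kappa\le\delta_0$. Suppose that (3.2) holds for $k$ and that $\chi_q(x_k)\ge\varepsilon_q$ for some order $q$. By (2.3), $\sigma_{k,q}\ge\varepsilon_q/(1+C_q)$, so $q$ is active and the method does not stop. Since $\kappa\le\min\{\delta_k,1/B\}$, Assumption 2.2 gives

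$$D_{k,p}\ge\tau_p\,\kappa^p\sigma_{k,p}^{p+1}\quad\text{for every active }p. \tag{3.3}$$

If (2.1) holds, then $f(x_k)-f(x_{k+1})\ge\eta D_{k,q}\ge\theta$ by (3.3). The right side of (3.2) is therefore multiplied by at least $\gamma_1(\gamma_2/\gamma_1)=\gamma_2$. As $\delta_k\le\delta_{k+1}\le\gamma_2\delta_k$, both inequalities persist.

If (2.1) fails for an active order $p$, then $\delta_k$ and the right side of (3.2) are both multiplied by $\gamma_1$, so the upper bound persists. Moreover, $f(x_k+s_{k,p})\ge f(x_k+s_k)>f(x_k)-\eta D_{k,p}$, so the error of $m_{k,p}$ at $x_k+s_{k,p}$ exceeds $(1-\eta)D_{k,p}$. Using (2.2), (3.3) and (3.1) in turn,

$$F_p(\delta_k\sigma_{k,p})^{p+1}>(1-\eta)D_{k,p}\ge(1-\eta)\tau_p\kappa^p\sigma_{k,p}^{p+1}\ge F_p(\kappa\sigma_{k,p}/\gamma_1)^{p+1}. \tag{3.4}$$

Hence $\delta_{k+1}=\gamma_1\delta_k>\kappa$. □

**Theorem 3.1** *Under Assumptions 1.1, 1.2, 2.1 and 2.2, Algorithm 2.1 reaches a point satisfying (1.2) after at most*

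$$\frac{\log(\gamma_2/\gamma_1)}{\log(1/\gamma_1)}\cdot\frac{f(x_0)-f_{\rm low}}{c}\,\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\}+\frac{\log(\delta_0/\kappa)}{\log(1/\gamma_1)} \tag{3.5}$$

*iterations. For $\varepsilon_1,\varepsilon_2\in(0,1)$, this is $\mathcal O(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$, with a constant depending only on $f(x_0)-f_{\rm low}$, $B$, $\gamma_1$, $\gamma_2$, $\eta$, $\delta_0$ and the $F_p$, $C_p$, $\tau_p$.*

*Proof* If none of $x_0,\dots,x_{k-1}$ satisfies (1.2), then $x_k$ is generated and (3.2) holds. Bounding $f(x_k)$ below by $f_{\rm low}$ and taking logarithms shows that $k$ is at most (3.5). So there is a first iterate satisfying (1.2), and its index obeys this bound. □

Global convergence follows, as in [8]. If the method stops, both measures vanish by (2.3). Otherwise, the theorem can be applied starting from any iterate, which gives $\liminf_k\max\{\chi_1(x_k),\chi_2(x_k)\}=0$.

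## 4 Discussion

The analyses in [8] and [5] estimate the predicted decrease twice. They first work at the current value of the parameter, to find a threshold below which every step is accepted. They deduce a lower bound on the parameter, and then estimate the decrease again at that bound. In our proof, the lower bound is part of the induction hypothesis, and (3.3) serves both purposes. In particular, the proof never distinguishes between small and large values of $\delta_k$.

The table shows what becomes of each stage. It omits Lemmas 2.2 and 2.3 of [5], which verify for Taylor models what is assumed here and in [8].

| Stage | In [8] | In [5] | Here |
|---|---|---|---|
| Acceptance threshold and lower bound on the parameter | Lemmas 2.1, 2.2, 3.1 | Lemma 2.4, with two cases and two subcases | The chain (3.4) |
| Decrease after a success | Lemma 3.2, with three cases | Lemma 2.5 and two cases in Lemma 2.11 | $\eta D_{k,q}\ge\theta$ |
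| Counting successes and failures, then combining the counts | Lemmas 3.2, 3.3, Theorem 3.1 | Lemmas 2.6, 2.11, Theorem 2.12 | The upper bound in (3.2) |

The count of failures in [5] also relies on a finite cap on the parameter, whereas (3.5) does not involve $\delta_{\max}$.

Several of our ingredients are classical. Comparing model error with predicted decrease underlies all trust-region theory, and a lower bound on the parameter is proved by induction in [5, Lemma 2.4]. The right side of (3.2) is the usual product estimate for the radius (see [3, Lemma 2.3.1] or [8, Lemma 3.3]), with the number of successes replaced by the normalized decrease of $f$. Tracking the objective and the radius together is the principle of Lyapunov analyses such as [1, 6]. Treating all orders through one index is standard in work on high-order optimality [4]. What we add is the use of the fixed-scale estimate (3.3) on rejected steps as well as accepted ones, and the resulting reduction of the analysis to (3.2).

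## A Remarks on the constants

Nothing in this appendix is needed for the proof. It shows that Theorem 3.1 gives up nothing relative to [8].

**The explicit bound of [8].** Adding the bounds of [8, Lemmas 3.2 and 3.3] gives (3.5) with $\kappa$ replaced, also inside $c$, by

$$\kappa_\delta=\frac{\gamma_1}{\gamma_2}\,\mu,\qquad \mu=\min\Big\{\frac1B,\ \min_p\frac{(1-\eta)\tau_p}{F_p}\Big\}.$$

Lemma 3.1 of [8] tacitly requires $\delta_0\ge\kappa_\delta$.

At the price of one case distinction, our proof works with $\kappa=\min\{\delta_0,\gamma_1\mu\}$. Only the lower bound after a failure needs checking, and it suffices to show that $\delta_k>\mu$ at a failure. This is clear if $\delta_k>1/B$. Otherwise $D_{k,p}\ge\tau_p\delta_k^p\sigma_{k,p}^{p+1}$, and the first inequality of (3.4) gives $\delta_k>(1-\eta)\tau_p/F_p\ge\mu$. When $\delta_0\ge\kappa_\delta$, this choice of $\kappa$ is at least $\kappa_\delta$, so the explicit bound of [8] follows too.

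**Dependence on $B$.** The bound $B$ appears in the explicit constant [8, (3.8)], but not in the list of dependencies stated in [8, Theorem 3.1]. Some dependence on $B$, or on $L$, is unavoidable.

For $B\ge1$, take $f(x)=Bx^2/2$ on $\mathbb R$, $x_0=B^{-1/2}$, $\delta_0=1$, exact models and $s_{k,1}=-x_k/2$. Order 2 is never active, and every iteration is successful. The assumptions hold with $f(x_0)=1/2$, $f_{\rm low}=0$, $F_p=1$, $C_p=0$ and $\tau_p=3/8$, none of which depends on $B$. Yet $\chi_1(x_k)=2^{-k}\sqrt B$, so more than $\log_2(\sqrt B/\varepsilon_1)$ iterations are needed.

**The condition $\eta<1$.** The algorithm in [8] is stated for $\eta>0$, but $\kappa_\delta$ is positive only if $\eta<1$. To see that the restriction is needed, take $f(x)=x^2/2$ and $x_0=1$, and let $m_{k,p}$ be the Taylor model of degree $p$. Only order 1 is active, and the actual decrease is $D_{k,1}-s_{k,1}^2/2<D_{k,1}$. If $\eta\ge1$, no step is ever accepted.
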